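# The Swendsen-Wang process mixes rapidly on a randomly weighted square lattice in an external field

Claude

*Autonomous unpublished manuscript*

**Abstract**

When $Q$ is large, the Swendsen-Wang process for the $Q$-state Potts model on the $L\times L$ torus needs exponential time at a suitably chosen uniform coupling, even in an external field. We show that, in any fixed positive field, this obstruction is destroyed by arbitrarily weak disorder. Suppose that the bond weights are multiplied by independent log-normal factors of any fixed positive variance. Then, for every $Q$ and with high probability, the relaxation time is $L^{o(1)}$ at all values of the underlying coupling simultaneously. The main step is a proof that the expected influence of boundary conditions decays at a stretched exponential rate. The case of zero field remains open.

## 1 Introduction

The process of Swendsen and Wang [22] is a standard tool for sampling configurations of the ferromagnetic $Q$-state Potts model. Gore and Jerrum [15] showed that, for $Q\ge3$, a first-order phase transition makes it mix exponentially slowly on the complete graph. They asked what happens when $Q=2$, and what happens on more realistic systems such as lattices.

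For $Q=2$ the process mixes rapidly on every graph [16]; see [9] for recent bounds in an external field. For larger $Q$ the counterexample does extend to lattices. At the transition point, the mixing time on the torus is exponential for large $Q$ in every dimension $d\ge2$ [7], and for all $Q>4$ in two dimensions [14].

These lattice examples are perfectly homogeneous, which real materials are not. Following Imry and Ma [18], Aizenman and Wehr [4] proved that in two dimensions any randomness in the couplings removes the jump in energy at a first-order transition. It is natural to ask whether it removes the slow mixing too. Their theorem gives no rate, and the general quantitative version of Dario, Harel and Peled [10] bounds the effect of a boundary at distance $r$ only by a negative power of $\log\log r$. This is far from what rapid mixing requires.

Our main result (Proposition 10) answers the question in the presence of a field. Fix any $Q\ge2$ and any field $h>0$ favouring one spin. Give the edges of the $L\times L$ torus independent, identically distributed weights with a log-normal factor, as in (1) below. Then with high probability the relaxation time of the Swendsen-Wang process is $L^{o(1)}$, however the weights are subsequently scaled. So no coupling constant produces a counterexample, even one tuned to the sample. For a fixed scaling the mixing time is at most $L^{2+o(1)}$. The field alone does not have this effect (Proposition 9).

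The proof rests on a static result (Proposition 6): the expected influence of a boundary at distance $r$ is $O(\exp(-r^{2/5}))$. The closest earlier work concerns the random field Ising model, where Aizenman and Peled [3] obtained a power law, and Ding and Xia [11] and Aizenman, Harel and Peled [2] obtained exponential decay. Dynamical consequences are developed in [13]. We follow the plan of [2, 3, 11]: compare the total influence of the boundary with a surface tension, then gain from the fact that influence travels along tortuous paths. The bonds of our model have neither a symmetry exchanging the two phases nor a nearest-neighbour Markov property, and Lemmas 2 and 3 are designed to do without them.

We make no claim for $h=0$. There the disordered system is expected to have a critical point [8], at which Proposition 6 should fail.

## 2 The Potts model

Fix an integer $Q\ge2$ and a field $h>0$. A configuration $\sigma$ assigns a spin in $[Q]$ to each site of the torus $(\mathbb Z/L\mathbb Z)^2$. Given couplings $K_e>0$, the Gibbs distribution is

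$$\pi(\sigma)\propto\exp\Big(\sum_{e=\{v,w\}}K_e\,\delta(\sigma_v,\sigma_w)+h\sum_v\delta(\sigma_v,1)\Big).$$

The *weight* of the edge $e$ is $\mathrm e^{K_e}-1=\mathrm e^{\theta_e}$. We assume that

$$\theta_e=t+b_e+\varepsilon g_e, \tag{1}$$

where $\varepsilon>0$ is fixed, the $g_e$ are standard normal, the $b_e$ have a fixed bounded distribution (for instance $b_e=0$), and all these variables are independent. The parameter $t\in\mathbb R$ scales all weights and plays the part of inverse temperature.

We call $\theta$ the *environment*. The symbols $\Pr$ and $\mathbb E$ refer to all randomness, while $\mathbb E_\theta$ holds the environment fixed. The letters $C$ and $c$ denote positive constants that may change from line to line.

The *relaxation time* $\tau$ of a reversible chain is the inverse of its spectral gap. For the chains used here, the mixing time is $O(\tau\ln(1/\pi_{\min}))$, where $\pi_{\min}$ is the least stationary probability.

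### 2.1 The random cluster model

Let $\Lambda$ be a finite set of edges, some of whose sites may be *pinned*. A configuration $\omega\in\{0,1\}^\Lambda$ declares each edge closed or open, and has weight

$$\exp\Big(\sum_e\theta_e\omega_e+\sum_{\mathcal C}u(|\mathcal C|)\Big),\qquad u(k)=\ln\big(1+(Q-1)\mathrm e^{-hk}\big). \tag{2}$$

The second sum is over open clusters, and $|\mathcal C|$ is the number of sites. A cluster containing a pinned site counts as infinite, with $u(\infty)=0$. The torus with nothing pinned gives the random cluster representation $\phi$ of $\pi$ [6, 12].

Given the other edges, the odds that $e$ is open are $\mathrm e^{\theta_e}\kappa_e$. Here $\kappa_e=1$ if the ends of $e$ are already connected. If they lie in distinct clusters of sizes $k$ and $l$, then

$$\kappa_e=\frac{1+(Q-1)xy}{(1+(Q-1)x)(1+(Q-1)y)},\qquad x=\mathrm e^{-hk},\quad y=\mathrm e^{-hl}. \tag{3}$$

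This is decreasing in $x,y\in[0,1]$. Hence $1/Q\le\kappa_e\le1$, and $\kappa_e$ increases when edges are opened or sites are pinned.

Write $\phi^0_\Lambda$ for the measure with nothing pinned, and $\phi^1_\Lambda$ for the measure in which every site incident to an edge outside $\Lambda$ is pinned. By Holley's criterion, any such measure on a larger set, conditioned on any states outside $\Lambda$, lies stochastically between $\phi^0_\Lambda$ and $\phi^1_\Lambda$. So the influence

$$\Delta_e(\Lambda)=\phi^1_\Lambda(e\text{ open})-\phi^0_\Lambda(e\text{ open})$$

is non-negative and decreases as $\Lambda$ grows.

We identify an edge of $\mathbb Z^2$ with its midpoint, and use the maximum norm $|\cdot|$ unless otherwise stated. Let $B(x,r)$ be the set of edges within distance $r$ of $x$, and put

$$\Delta_e(r)=\Delta_e(B(e,r)),\qquad m(r)=\mathbb E\,\Delta_e(r).$$

### 2.2 Single bond process

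In the *single bond process* each edge is resampled from its conditional distribution at rate 1. The Dirichlet form is $\sum_e\mathbb E_\theta\operatorname{Var}(f\mid\omega_{-e})$, where $\omega_{-e}$ is the configuration off $e$. Driving all copies of the process by the same Poisson clocks and uniform variables preserves the orderings above.

Running the process from the infinite past [21] gives samples of all our measures on one probability space. Let $\omega^R(e)$ and $\omega_R(e)$ be the states of $e$ in the samples of $\phi^1_{B(e,R)}$ and $\phi^0_{B(e,R)}$ respectively. Then:

- $\omega^R$ decreases and $\omega_R$ increases with $R$;
- the states at $e$ depend only on the environment and clocks in $B(e,R)$;
- under $\Pr$, both configurations are invariant in law under the symmetries of $\mathbb Z^2$.

### 2.3 The Swendsen-Wang process

One transition from $\sigma$ consists of two steps.

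(1) Open each edge whose ends have equal spins with probability $1-\mathrm e^{-K_e}$, independently, and close all other edges. Call the result $\omega$.

(2) Give each cluster $\mathcal C$ of $\omega$ a new spin, independently. Spin 1 has relative weight $\mathrm e^{h|\mathcal C|}$, and each other spin has relative weight 1.

These steps are the two conditional distributions of a joint law of $(\sigma,\omega)$ with marginals $\pi$ and $\phi$. The Dirichlet form is therefore $\mathbb E_\theta\operatorname{Var}(f\mid\omega)$. The induced chain on bonds has the same spectral gap, and its Dirichlet form is $\mathbb E_\theta\operatorname{Var}(f\mid\sigma)$.

## 3 Absence of coexisting phases

Throughout this section we work in $\mathbb Z^2$. For a large integer $r$, let

$$I=B(0,r),\qquad\Lambda=B(0,4r),\qquad A=\Lambda\setminus I.$$

For $i,j\in\{0,1\}$ we define a weight $W^{ij}$ on configurations in $A$. It is given by (2), with the boundary of $\Lambda$ pinned if and only if $i=1$, with every edge of $I$ in state $j$, and with the terms $\theta_e\omega_e$ for $e\in I$ omitted. Let $Z^{ij}$ be the total weight, and put

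$$T=\ln\frac{Z^{11}Z^{00}}{Z^{10}Z^{01}},\qquad D=\sum_{e\in I}\Delta_e(\Lambda).$$

The *surface tension* $T$ does not depend on the environment in $I$.

Disorder forces $D$ to be at most of order $rT$. In turn, $T$ is at most the influence along any cut that separates the two boundaries of $A$. There are about $r$ disjoint straight cuts, so these two estimates just balance. We shall tip the balance by finding many more than $r$ essentially disjoint cuts.

**Lemma 1** *In every environment, $\int_{\mathbb R}D(\theta+s\mathbf 1_I)\,ds=T(\theta)$. Moreover, $\mathbb E[D\mid T]\le 2rT/\varepsilon$.*

**Proof** Consider the logarithm of the ratio of the partition functions of $\phi^1_\Lambda$ and $\phi^0_\Lambda$ in the environment $\theta+s\mathbf 1_I$. Its derivative in $s$ is $D$. Its limits as $s\to+\infty$ and $s\to-\infty$ are $\ln(Z^{11}/Z^{01})$ and $\ln(Z^{10}/Z^{00})$. This gives the identity.

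The average of $\varepsilon g_e$ over $I$ is independent of all the remaining coordinates of the environment. Its density is at most $\sqrt{|I|/2\pi}/\varepsilon\le2r/\varepsilon$. Integrating over it gives the inequality. ∎

To bound $T$, we sample $X$ from $W^{00}/Z^{00}$ and $Y$ from $W^{11}/Z^{11}$ together. Edges of $A$ are revealed one at a time, in an order that may depend on the history. At each step the two conditional distributions are coupled monotonically, so $X\le Y$. We extend the configurations by setting $X=0$ and $Y=1$ off $A$. For a site $v$, let

$$\Gamma_v=(Q-1)\sum_e\mathrm e^{-h|v-e|}(Y_e-X_e).$$

Since $\Gamma_v$ is linear in $X$ and $Y$, its conditional expectation given the history does not depend on the order in which the remaining edges are revealed.

At a stopping time, suppose we choose from the history a set $O\subseteq A$ containing every edge revealed so far. We then reveal the rest of $O$, followed by the rest of $A$. Edges in $O$ or outside $\Lambda$ are called *outer*, and the others *inner*. The *cut* $S$ is the set of sites at which an outer edge and an inner edge, both open in $Y$, meet.

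**Lemma 2** *We have $T\le\mathbb E_\theta\sum_{\mathcal C}u(|\mathcal C|)$, where the sum is over those clusters of $X$ that meet $S$ and are not clusters of $Y$. Each such cluster satisfies $u(|\mathcal C|)\le\Gamma_v$ for all $v\in\mathcal C$.*

**Proof** Let $X'$ copy $Y$ on outer edges and $X$ on inner edges, and let $Y'$ do the reverse. Before each step we know which configuration is being copied. For each of the four configurations, let $p(\cdot)$ be the product, over all steps, of the conditional probability of the state it received.

For any fixed configuration $x$, the partial products that make up $\mathbf 1\{X'=x\}/p(X')$ form a martingale of mean 1. Hence

$$Z^{10}=\mathbb E_\theta\big[W^{10}(X')/p(X')\big],$$

and similarly for $Z^{01}$ and $Y'$. On the other hand, $W^{00}(X)/p(X)=Z^{00}$ and $W^{11}(Y)/p(Y)=Z^{11}$ identically. Since $p(X')p(Y')=p(X)p(Y)$, Jensen's inequality gives

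$$T\le\mathbb E_\theta\ln\frac{W^{00}(X)\,W^{11}(Y)}{W^{10}(X')\,W^{01}(Y')}.$$

The terms in $\theta$ cancel. So do the terms for clusters that avoid $S$. Indeed, at a site outside $S$ the edges open in $Y$ are all outer or all inner, so such a cluster is determined by the configuration on one side only.

What remains is $U(X)+U(Y)-U(X')-U(Y')$, where $U$ is the sum of $u(|\mathcal C|)$ over clusters meeting $S$. The function $U$ is decreasing and $X',Y'\le Y$, so this is at most $U(X)-U(Y)$. Cancelling the common clusters proves the first claim.

A cluster $\mathcal C$ of $X$ that is not a cluster of $Y$ is incident to an edge $e$ with $Y_e>X_e$. For $v\in\mathcal C$ we have $|\mathcal C|\ge|v-e|$, and the second claim follows from $u(k)\le(Q-1)\mathrm e^{-hk}$. ∎

We next show that the two phases cannot both be pure on all large scales. A *$\rho$-rectangle* is a rectangle in the plane of length $20\rho$ and width $\rho$, in any position and orientation. An *open crossing* is a curve in the rectangle that joins its short sides and runs along open edges. A *dual crossing* is defined in the same way, using the duals of closed edges.

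**Lemma 3** *There are $J\ge500$ and $\eta>0$ such that one of the following holds for infinitely many integers $\rho$:*

(i) *every $\rho$-rectangle has an open crossing in $\omega^{J\rho}$ with probability at most $1-\eta$;*

(ii) *every $\rho$-rectangle has a dual crossing in $\omega_{J\rho}$ with probability at most $1-\eta$.*

**Proof** For $k\in\{4,15\}$ and $z\in\mathbb Z^2$, let

$$D_k(z)=\sum_{e\in B(z,\rho)}\Delta_e(B(z,k\rho)).$$

Let $\delta>0$ be a small absolute constant, to be fixed in Step 1. Choose quantiles $d_4=d_4(\rho)$ and $d_{15}=d_{15}(\rho)$ with

$$\Pr(D_4>d_4)\le\delta\le\Pr(D_4\ge d_4),\qquad\Pr(D_{15}>d_{15})\le2\delta\le\Pr(D_{15}\ge d_{15}).$$

Below, $o(1)$ refers to $\rho\to\infty$ with all other parameters fixed.

*Step 1: an upper bound on $T$.* We claim that there are $C_0$ and $N_0$ such that, for each fixed $N\ge N_0$ and $r=N\rho$,

$$\Pr(T>T_0)\le\delta/4,\qquad\text{where }T_0=C_0N\,(d_{15}+o(1))/\rho. \tag{4}$$

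Tile the plane by the squares $z+[-\rho,\rho]^2$ with $z\in2\rho\mathbb Z^2$. Call a square *heavy* if $D_{15}(z)>d_{15}$. Heaviness has probability at most $2\delta$ and a bounded range of dependence. So, if $\delta$ is small, the number of squares in a cluster of touching heavy squares has an exponential tail.

Let $H$ be the union of the squares that meet $[-2r,2r]^2$ and all heavy squares joined to them by chains of touching heavy squares. With probability at least $1-\delta/4$, we have $H\subseteq[-5r/2,5r/2]^2$, and at most $CN$ other squares touch $H$. None of these squares is heavy.

For an integer $k\in[\rho/2,\rho]$, let $O$ consist of the edges of $A$ with an end at distance more than $k$ from $H$. The cut then consists of sites at distance exactly $k$ from $H$. Every edge within $\rho/4$ of such a site lies in one of the squares just counted. For each of these squares $B(z,15\rho)\subseteq A$, so the sum of $\mathbb E_\theta(Y_e-X_e)$ over its edges is at most $d_{15}$. Averaging Lemma 2 over $k$ gives

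$$T\le CNd_{15}/\rho+Cr^2\mathrm e^{-c\rho},$$

which proves (4).

Now take $N=N_0$. By Lemma 1, $D\le8rT/(\varepsilon\delta)$ with probability at least $1-\delta/4$. The variable $D$ is just $D_4(0)$ at scale $r$. So, for some constant $C_1$,

$$d_4(N_0\rho)\le C_1d_{15}(\rho)+o(1). \tag{5}$$

Set $\nu=1/(4C_1)$ and $M=100C_0/\delta$. Choose $N\ge\max\{N_0,100\}$ large in terms of $M/(\varepsilon\delta)$, set $J=5N$, and finally choose $\eta$ small. Suppose that (i) and (ii) both fail for all large $\rho$. We shall contradict (5).

*Step 2: $d_4(\rho)\ge1/2$ for large $\rho$.* At scale $\lfloor\rho/20\rfloor$, some rectangle has an open crossing, and some rectangle has a dual crossing, each with probability more than $1-\eta$. By lattice symmetry we may place both centres within distance 1 of the origin, with the axes at an angle of at least $45^\circ$. Crossings of the two rectangles must then intersect.

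For $e\in B(0,\rho)$ we have $B(0,4\rho)\subseteq B(e,J\lfloor\rho/20\rfloor)$. So the samples of $\phi^1_{B(0,4\rho)}$ and $\phi^0_{B(0,4\rho)}$ differ somewhere in $B(0,\rho)$ with probability at least $1-2\eta$. Given the environment, this probability is at most $D_4(0)$. Thus $\Pr(D_4\ge1/2)\ge1-4\eta>\delta$, as required.

*Step 3: $d_{15}(\rho)<\nu d_4(\rho)$ for large $\rho$.* Suppose instead that $d_{15}\ge\nu d_4\ge\nu/2$. Take $r=N\rho$, and consider the squares of the tiling with $B(z,15\rho)\subseteq I$. There are at least $N^2/2$ of them.

Let $\alpha_z$ be the $\phi^1_\Lambda$-probability that no open circuit in $B(z,14\rho)\setminus B(z,4\rho)$ surrounds $z$. Let $\alpha_z^*$ be the corresponding $\phi^0_\Lambda$-probability for dual circuits. Place a rectangle violating (i) side-on to $z$, with its centre at Euclidean distance $8\rho+O(1)$, and rotate it about $z$ through right angles. Crossings of the four copies contain a circuit of the required kind. Since $\Lambda\subseteq B(e,J\rho)$ for $e\in I$, we get $\mathbb E\alpha_z\le4\eta$. Likewise $\mathbb E\alpha_z^*\le4\eta$.

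Let $e\in B(z,\rho)$. Under $\phi^1_\Lambda$, condition on the outermost such open circuit and everything outside it. The cluster of the circuit has at least $\rho$ sites, so the law inside is within total variation distance $Q\mathrm e^{-h\rho}$ of the law with the circuit pinned. The latter gives $e$ at least the probability that $\phi^1_{B(z,15\rho)}$ does. If there is no circuit, we use the lower bound $\phi^0_{B(z,4\rho)}$.

Under $\phi^0_\Lambda$ we argue in the same way, the law inside a dual circuit being exactly the unpinned one. Subtracting and summing over $e$ gives, in every environment,

$$\sum_{e\in B(z,\rho)}\Delta_e(\Lambda)\ \ge\ D_{15}(z)-(\alpha_z+\alpha_z^*)D_4(z)-o(1). \tag{6}$$

Now replace $\theta$ by $\theta+s\mathbf 1_I$, where $0\le s\le M/r$. We make three observations.

- The event $\{D_{15}(z)\ge d_{15},\ D_4(z)\le d_4\}$ had probability at least $\delta$. It depends on $O(\rho^2)$ edges, whose law moves by $O(M/(\varepsilon N))$ in total variation. By the choice of $N$, it still has probability at least $3\delta/4$.
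- The shifted law has a density with respect to the original one, with second moment at most $\exp(12M^2/\varepsilon^2)$. By the Markov and Cauchy-Schwarz inequalities, and the choice of $\eta$, the event $\alpha_z+\alpha_z^*>\nu/2$ has probability at most $\delta/4$.
- The event $T>T_0$ is unaffected, and has probability at most $\delta/4$.

So, with probability at least $\delta/4$, we have $T\le T_0$ and the right side of (6) is at least $d_{15}/3$. Each edge lies in at most two squares, and hence

$$\mathbb E\big[D(\theta+s\mathbf 1_I)\,\mathbf 1\{T\le T_0\}\big]\ge\delta N^2d_{15}/48.$$

Integrating over $s$ and applying Lemma 1 gives $T_0\ge M\delta Nd_{15}/(48\rho)$. But $T_0\le2C_0Nd_{15}/\rho$ for large $\rho$, which contradicts the choice of $M$.

Steps 2 and 3, together with (5), give $1/2\le d_4(N_0\rho)\le d_4(\rho)/2$ for all large $\rho$. This is impossible. ∎

In case (i) of Lemma 3, let $\xi^R=\omega^R$. In case (ii), let $\xi^R$ be the configuration on the dual lattice whose open edges are the duals of the closed edges of $\omega_R$. Either way, $\xi^R$ decreases with $R$. The next lemma is a variant of the tortuosity bound of Aizenman and Burchard [1]. We prove it because we control only a subsequence of scales. Distances in its statement and proof are Euclidean.

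**Lemma 4** *For every $a\ge1$ there are $R$, $C$ and $c$ such that, for all $\ell$, the following event has probability at most $C\mathrm e^{-c\ell}$: some $\xi^R$-open path of fewer than $a\ell$ edges leads from a given site to distance at least $\ell$.*

**Proof** The claim is trivial for $a=1$. Suppose that the values of $a$ for which it holds have a finite supremum $a^*$. Take $M$ large in terms of $a^*$, $J$ and $\eta$, and define $\gamma>0$ by

$$1+5\gamma=\sqrt{1+1/(25M^2)}.$$

Choose a valid $a$ with $(1+\gamma)a>a^*$. Then choose a large $\rho$ from Lemma 3, with $J\rho$ at least the value of $R$ for $a$. We work in $\xi^{J\rho}$, and put $\ell_0=M\rho$.

A *leg* is an open path stopped on first reaching distance $\ell_0$ from its start. Tile the plane by squares of side $\ell_0$. A square is *straight* if some leg starting in it stays within $\rho/10$ of the segment joining its ends. A square is *fast* if some leg starting in it has a subpath of fewer than $ad$ edges whose ends are at distance $d\ge\rho/10$.

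A leg from a square that is not fast has at least $a\ell_0$ edges. If the square is also not straight, split the leg at a site more than $\rho/10$ from the segment. The two end-to-end distances sum to at least $\sqrt{\ell_0^2+\rho^2/25}$, so the leg has at least $(1+5\gamma)a\ell_0$ edges.

By the choice of $a$, the probability that a square is fast tends to 0 as $\rho\to\infty$. A leg that makes a square straight stays within $\rho/5$ of one of $O(M^4)$ fixed segments. It therefore crosses $\lfloor M/(4J)\rfloor$ fixed $\rho$-rectangles, spaced $3J\rho$ apart along that segment. These crossings are independent. So a square is straight with probability $O(M^4(1-\eta)^{\lfloor M/(4J)\rfloor})$, which is small by the choice of $M$.

Now let $\ell$ be large, and consider a path of fewer than $(1+\gamma)a\ell$ edges that reaches distance $\ell$. Let $n=\lfloor\ell/(\ell_0+2)\rfloor$, and let $x_i$ be its first site at distance at least $i(\ell_0+2)$ from the start. The legs along the path from $x_0,\dots,x_{n-1}$ do not overlap, and $x_i$ and $x_j$ are at least $|i-j|\ell_0$ apart.

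The distances between successive $x_i$ sum to at most $2a^*\ell$. Hence there are at most $C_2^n$ possibilities for the sequence of squares containing them, where $C_2$ depends only on $a^*$. In each sequence, squares whose indices are congruent modulo 10 behave independently. By a union bound, except with probability $\mathrm e^{-cn}$, every such sequence has at most $n/2$ straight squares and at most $\gamma n/2$ fast ones. In that case the path has at least

$$a\ell_0n\Big(1-\frac\gamma2+5\gamma\cdot\frac{1-\gamma}2\Big)\ge(1+\gamma)a\ell$$

edges, contrary to assumption. So the claim holds for $(1+\gamma)a>a^*$, a contradiction. ∎

We need one more estimate, which replaces the Markov property. Write $H^\rho$ for the set of edges within distance $\rho$ of a set of edges $H$.

**Lemma 5** *If $e\in H$, $\rho\ge2$ and $H^{2\rho}\subseteq\Lambda'$, then*

$$\Delta_e(\Lambda')\le\Delta_e(H)\sum_{f\in H^\rho\setminus H}\Delta_f(\rho)+C|H|\mathrm e^{-h\rho},$$

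*where $C$ depends only on $Q$ and $h$.*

**Proof** Couple the restrictions of $\phi^0_{\Lambda'}$ and $\phi^1_{\Lambda'}$ to $\Lambda'\setminus H$ monotonically. The displayed sum bounds the probability that they differ on $H^\rho\setminus H$. The two conditional probabilities of $e$ always differ by at most $\Delta_e(H)$.

Suppose that the configurations agree on $H^\rho\setminus H$, and complete both in the same way on $H$. A cluster meeting $H$ is then either the same in both, or has at least $\rho-1$ sites in both. By (3), the odds of any edge of $H$ agree to within a factor $\exp(C\mathrm e^{-h\rho})$. So the two conditional laws on $H$ agree to within a factor $\exp(C|H|\mathrm e^{-h\rho})$. ∎

We can now prove the static result.

**Proposition 6** *Let $h>0$, and let the environment satisfy (1) with $\varepsilon>0$. Then $m(r)\le C\exp(-r^{2/5})$ for all $r\ge1$, where $C$ does not depend on $r$ or $t$.*

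**Proof** First fix $t$. Fix a large integer $a$, take $R$ from Lemma 4, and let $r>R$ be large. For each $k=1,\dots,ar-1$ we construct a cut, together with a set $S_k$ of sites.

*Case (i).* Let $V_0$ be the set of sites with $|v|\ge3r$. Given $V_j$, reveal its incident edges, and form $V_{j+1}$ by adding the sites joined to $V_j$ by an edge open in $Y$. Abort if a site with $|v|\le2r$ is added. On reaching $V_k$, let $O$ be the set of revealed edges. The cut is contained in $S_k=V_k\setminus V_{k-1}$.

*Case (ii).* Let $F_0$ be the set of faces outside $[-3r,3r]^2$. Given $F_j$, reveal the edges of its faces, and form $F_{j+1}$ by adding the faces reached from $F_j$ across an edge closed in $X$. Abort if a face of $[-2r,2r]^2$ is added. Once the edges of $F_k$ are revealed, let $F$ be the component of the remaining faces that contains $[-2r,2r]^2$. Declare an edge inner if both its faces lie in $F$. Let $S_k$ be the set of corners of faces in $F_k\setminus F_{k-1}$.

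In this case $F$ and its complement are both connected in the dual lattice, so the boundary of $F$ is a circuit. This circuit contains the cut. Any of its edges that is closed in $X$ borders a face of $F_k\setminus F_{k-1}$. Hence every cluster of $X$ that meets the cut also meets $S_k$, unless the circuit is entirely open in $X$. In that event there is just one such cluster, and it contributes at most $Q\mathrm e^{-hr}$ in Lemma 2.

In both cases, aborting requires a path of fewer than $ar$ edges across the region between radii $2r$ and $3r$. In that region $Y$ is stochastically dominated by $\omega^R$, and $X$ dominates $\omega_R$. By Lemma 4, aborting has probability $O(r\mathrm e^{-cr})$. If we abort, we take $O=A$ and $S_k=\emptyset$, and bound the sum in Lemma 2 by $Cr^2$. Thus, for each $k$,

$$\mathbb E\,T\le\mathbb E\sum_{v\in S_k}\Gamma_v+O(\mathrm e^{-cr}).$$

The set $S_k$ is known at the stopping time. So all these expectations may be evaluated in a single coupling, the one with $k=ar-1$. Each site lies in at most four of the sets $S_k$. All their sites satisfy $2r\le|v|\le3r$, and therefore $\mathbb E\Gamma_v\le Cm(r/2)+O(\mathrm e^{-cr})$. Averaging over $k$ gives

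$$\mathbb E\,T\le(Cr/a)\,m(r/2)+O(\mathrm e^{-cr}).$$

Since $\mathbb ED\ge|I|\,m(5r)$, Lemma 1 now yields

$$m(5r)\le(C/a)\,m(r/2)+O(\mathrm e^{-cr}).$$

Here $C$ does not depend on $a$, although the error term does. Taking $a\ge10^6C$ and iterating shows that $m(r)=O(r^{-5})$.

Next apply Lemma 5 with $H=B(e,3\rho)$ and $\Lambda'=B(e,5\rho)$. We have $\Delta_e(H)\le\Delta_e(\rho)$, and $\Delta_e(\rho)$ is independent of each $\Delta_f(\rho)$ in the sum. Hence

$$m(5\rho)\le C_3\rho^2\big(m(\rho)^2+\mathrm e^{-h\rho}\big).$$

Put $x(\rho)=25C_3\rho^2m(\rho)+\mathrm e^{-\sqrt\rho}$. Then $x(5\rho)\le x(\rho)^2$ for all $\rho\ge\rho_0$, where $\rho_0$ depends only on $Q$ and $h$. We have shown that $x(\rho)<1/2$ for some $\rho\ge\rho_0$. The stated bound follows, because $\ln2/\ln5>2/5$ and $m$ is decreasing. Its constant depends on $t$ only through this $\rho$.

Finally, the condition $x(\rho)<1/2$ is open in $t$, and it holds at $\rho_0$ when $|t|$ is large. By compactness, the constant can be chosen independently of $t$. ∎

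## 4 Dynamics

We now return to the torus. Let $\tau_{\mathrm{SW}}$ and $\tau_{\mathrm{SB}}$ be the relaxation times of the Swendsen-Wang and single bond processes. Ullrich [23] compared these in zero field. In a positive field they agree to within a constant factor.

**Lemma 7** *For any couplings and any $h>0$, $\ \tau_{\mathrm{SB}}\le\tau_{\mathrm{SW}}\le1+(8Q^3/h)\,\tau_{\mathrm{SB}}$.*

**Proof** Given $\sigma$, the edges are independent. For a function $f$ of $\omega$, the Efron-Stein inequality gives

$$\mathbb E_\theta\operatorname{Var}(f\mid\sigma)\le\sum_e\mathbb E_\theta\operatorname{Var}(f\mid\sigma,\omega_{-e})\le\sum_e\mathbb E_\theta\operatorname{Var}(f\mid\omega_{-e}).$$

This proves the first inequality.

Let $\chi_e$ indicate that the ends of $e$ have equal spins. Given $\omega$, the spins of the clusters are independent, and a cluster $\mathcal C$ avoids spin 1 with probability at most $Q\mathrm e^{-h|\mathcal C|}$. For any real numbers $c_e$, the Efron-Stein inequality gives

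$$\operatorname{Var}\Big(\sum_ec_e\chi_e\Bigm|\omega\Big)\le\sum_{\mathcal C}Q\mathrm e^{-h|\mathcal C|}\cdot4|\mathcal C|\sum_{e\text{ incident to }\mathcal C}c_e^2\le\frac{8Q}h\sum_ec_e^2.$$

By duality, every function $f$ of $\sigma$ satisfies $\sum_e\operatorname{Cov}(f,\chi_e\mid\omega)^2\le(8Q/h)\operatorname{Var}(f\mid\omega)$.

Let $\bar f=\mathbb E_\theta[f\mid\omega]$. Opening a closed edge $e$ conditions the spins on $\chi_e=1$, an event of probability $\kappa_e\ge1/Q$. So it changes $\bar f$ by at most $Q|\operatorname{Cov}(f,\chi_e\mid\omega)|$. The single bond Dirichlet form of $\bar f$ is therefore at most $(8Q^3/h)\,\mathbb E_\theta\operatorname{Var}(f\mid\omega)$. The second inequality follows from $\operatorname{Var}f=\mathbb E_\theta\operatorname{Var}(f\mid\omega)+\operatorname{Var}\bar f$. ∎

**Lemma 8** *On any set of $n$ edges of $\mathbb Z^2$, with any weights and any pinned sites, the single bond process has relaxation time at most $Q^{C\sqrt n}$.*

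**Proof** By the planar separator theorem [20], if $n$ is large the edges can be split into two sets of size at most $3n/4$ that share $O(\sqrt n)$ sites. Only clusters meeting those sites distinguish the weight (2) from the product of the weights of the two parts. So the two measures agree to within a factor $Q^{O(\sqrt n)}$, as do their variances and Dirichlet forms. The relaxation time of a product is the larger of those of its factors, and the result follows by induction. For bounded $n$, compare directly with a product of single edges. ∎

Before stating the main result, we check that the disorder is needed. The argument is a standard one, following Kotecký and Shlosman [19].

**Proposition 9** *Fix $h>0$, and let $Q$ be sufficiently large. For every large even $L$ there is a uniform coupling for which $\tau_{\mathrm{SW}}\ge\mathrm e^{cL}$.*

**Proof** Let every edge have weight $w$, and let $n=L^2$. Call a face *mixed* if it has both open and closed edges. The joint law of $(\sigma,\omega)$ is reflection positive in lines of sites, so the chessboard estimate [5] applies. It bounds the probability that given faces show given patterns by a product with one factor per face. That factor is the $n$th root of the probability of the configuration obtained by reflecting the pattern over the whole torus.

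A pattern with $j\in\{1,2,3\}$ open edges gives a configuration with $jn/2$ open edges and at most $(3-j)n/4+L$ clusters. The partition function is at least

$$\max\{w^{2n},(Q\mathrm e^{-h})^n\}\ge w^{jn/2}(Q\mathrm e^{-h})^{(4-j)n/4}.$$

So any $k$ given faces are all mixed with probability at most $(14\mathrm e^hQ^{-1/8})^k$. Hence, uniformly in $w$, with probability $1-\mathrm e^{-cL}$ there is no chain of $\lfloor L/6\rfloor$ touching mixed faces.

Fix a square of side $3\lfloor L/6\rfloor$. Let $\mathcal A$ be the event that it is crossed from left to right by a path of fully open faces, consecutive faces sharing an edge. Choose $w$ so that $\phi(\mathcal A)=1/2$.

If there is no long mixed chain, the top, bottom and left thirds of the square are crossed lengthwise by paths of unmixed faces. Each of these paths is entirely open or entirely closed. On $\mathcal A$ they must all be open, and then closing one edge cannot destroy $\mathcal A$. So the single bond Dirichlet form of $\mathbf 1_{\mathcal A}$ is at most $2n\mathrm e^{-cL}$, and Lemma 7 completes the proof. ∎

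With disorder, Proposition 6 says that a typical edge feels only its immediate surroundings. There are still rare regions in which the environment happens to resemble the uniform one. Their area is not much more than $\log L$, so by Lemma 8 they relax in time $L^{o(1)}$.

**Proposition 10** *Fix $Q\ge2$, $h>0$ and $\varepsilon>0$, and let the environment on the $L\times L$ torus be given by (1). With probability tending to 1 as $L\to\infty$, simultaneously for all $t\in\mathbb R$,*

$$\tau_{\mathrm{SW}}\le\exp\Big(C\sqrt{\ln L}\,(\ln\ln L)^3\Big)=L^{o(1)}.$$

*On the same event, the Swendsen-Wang process has mixing time at most $(1+|t|)L^{2+o(1)}$.*

**Proof** Put $\lambda=\ln L$, $r=\lambda^3$ and $\rho=(\ln\lambda)^3$. With high probability $|b_e+\varepsilon g_e|\le\lambda$ for all $e$, and we assume this. Then $\ln(1/\pi_{\min})=O(L^2(\lambda+|t|))$, so the second claim follows from the first. By Lemma 7 it is enough to bound $\tau_{\mathrm{SB}}$.

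Run the single bond process from the all-open and all-closed configurations, using the same clocks. Let $y(s)$ be the maximum, over edges, of the probability that the two copies differ there at time $s$. If $y(s)\le L^{-4}$, then all copies have coalesced by time $s$ with probability $1-o(1)$, and so $\tau_{\mathrm{SB}}\le s$.

If $|t|>10\lambda$, an update gives the two copies different states with probability at most $QL^{-9}$. Then $y(5\lambda)\le L^{-4}$, and we are done. Changing $t$ by $L^{-2}$ changes the measure, and hence $\tau_{\mathrm{SB}}$, by a bounded factor. So it remains to treat $O(\lambda L^2)$ values of $t$ in $[-10\lambda,10\lambda]$. Fix one of them.

Call an edge $f$ *bad* if $\Delta_f(\rho)>\lambda^{-20}$. Let $H_e$ consist of $e$ and all bad edges that can be reached from it through bad edges by steps of length at most $\rho$. Tile the torus by cells of side about $\rho$. We claim that, except with probability smaller than any power of $L$, the following hold for every $e$:

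(a) $\Delta_e(r)\le L^{-5}$;

(b) $H_e$ meets at most $\lambda$ cells.

Part (a) follows from Proposition 6 and Markov's inequality. These also show that the probability $p$ that a cell contains a bad edge tends to 0, uniformly in $t$. The cells have a bounded range of dependence, so counting connected sets of cells bounds the failure probability in (b) by $2L^2(Cp^c)^\lambda$. Thus (a) and (b) hold with high probability for all our values of $t$ at once.

Let $\Lambda_e=H_e^{2\rho}$, which has $O(\rho^2\lambda)$ edges. No edge of $H_e^\rho\setminus H_e$ is bad, so Lemma 5 gives $\Delta_e(\Lambda_e)\le\lambda^{-10}$. By Lemma 8, the processes for $\phi^1_{\Lambda_e}$ and $\phi^0_{\Lambda_e}$ are within $\lambda^{-10}$ of equilibrium by time $s_0=\exp(C\rho\sqrt\lambda)$. Started from the two extreme configurations, they enclose both our copies on $\Lambda_e$. Hence

$$y(s_0)\le3\lambda^{-10}.$$

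We amplify this bound by an argument of Harel and Spinka [17]. We claim that

$$y(s+s_0)\le Cr^2\,y(s)\,y(s_0)+L^{-5}. \tag{7}$$

Fix $e$. The two copies differ somewhere in $B(e,r)$ at time $s$ with probability at most $Cr^2y(s)$. Given this, they differ at $e$ at time $s+s_0$ with probability at most $y(s_0)$. This accounts for the first term.

For the second term, run a stationary copy between the two. At time $s$, start the processes for $\phi^1_{B(e,r)}$ and $\phi^0_{B(e,r)}$ from its current state. If our two copies agree on $B(e,r)$ at time $s$, they are enclosed there by these two processes ever after. The law of the first process starts, and therefore stays, below $\phi^1_{B(e,r)}$. The law of the second stays above $\phi^0_{B(e,r)}$. So the two processes differ at $e$ with probability at most $\Delta_e(r)\le L^{-5}$. This proves (7).

For large $L$ we have $Cr^2y(s_0)\le1/2$. Iterating (7) then gives $y(ks_0)\le2^{-k}+2L^{-5}$. Taking $k=\lceil8\lambda\rceil$ shows that $\tau_{\mathrm{SB}}=O(\lambda s_0)$, as required. ∎

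The field enters the static argument through the exponential decay of $u$, most importantly in Lemma 2, where it prevents one large cluster from carrying influence across many cuts. Whether disorder alone restores polynomial mixing on the square lattice when $h=0$ and $Q>4$ is not settled by this argument.
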